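# Approximating the SHAP Interval of Any Bounded Model in Time That Is Optimal under Gap-ETH

Claude

*Autonomous unpublished manuscript*

**Abstract.** SHAP scores depend on a distribution over the entities, which is usually known only approximately. Cifuentes et al. proposed reporting the range of a score over a hyperrectangle of product distributions, and proved that computing it is NP-hard for decision trees. We determine the cost of approximating this range. Let $K$ be the Kullback–Leibler radius of the region. For every black-box model with outputs in $[0,1]$, a randomized algorithm finds both endpoints within additive error $\varepsilon$ in time $2^{O(K^2/\varepsilon^2)}$, up to polynomial factors. For confidence intervals on $n$ binary features estimated from $N$ rows, the exponent is $O((n\log n/(\varepsilon N))^2)$. Under randomized Gap-ETH, and for $\varepsilon$ below an absolute constant, the exponent $K^2/\varepsilon^2$ is optimal up to a constant factor at all scales between $\omega(\log n)$ and $n$, already for deterministic and decomposable circuits. Under the same hypothesis, the square on $K$ is necessary for decision trees. We also show that a list of distributions, whose length depends only on $K$ and $\varepsilon$, reproduces every attainable vector of scores within Euclidean distance $\varepsilon$, and we give an algorithm that finds it.

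## 1 Introduction

An attribution score explains a prediction by assigning a share of it to each feature value. The SHAP score [15] does this by comparing the entity under classification with a random member of a population. The distribution of that population has to be estimated, so an explanation can be trusted only as far as it holds for all the distributions that are compatible with the data.

Cifuentes, Bertossi, Pardal, Abriola, Martinez and Romero [7] made this requirement precise. They let the marginal probability of each of $n$ independent binary features range over an interval, and called the resulting set of scores the *SHAP interval*. Its endpoints can be found by inspecting the $2^n$ vertices of the region, and finding them is NP-hard even for decision trees.

Neither result takes into account how much is known about the distribution. Inspecting the vertices costs the same for every sample size, and the hardness proof lets marginals range over all of $[0,1]$. This leaves a basic question: *how much computation does a given amount of uncertainty cost?* The question matters even when each marginal is known accurately.

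**Example 1.** Take a feature $x_0$ and two blocks of $B$ features each. The classifier accepts when $x_0=1$ and the first block has more ones than the second. We explain the entity in which only $x_0$ is $1$. Suppose that each marginal lies in $[\frac12-\delta,\frac12+\delta]$ with $\delta=1/(4\sqrt B)$, which is one standard error for about $2n$ rows. These intervals shrink to points as $n$ grows. Yet the SHAP interval of $x_0$ always has length at least $1/32$, by (1) and (7) below, because the small errors add up.

We show that the cost is governed by the *radius* $K$ of the region: a bound on the Kullback–Leibler divergence of its members from a reference distribution. For any model with outputs in $[0,1]$, the SHAP interval can be approximated within $\varepsilon$ in time $2^{O(K^2/\varepsilon^2)}$, up to polynomial factors. The region in Example 1 has $K<1$. On that region, and for fixed $\varepsilon$, the algorithm takes polynomial time for every classifier, including those for which computing a single score exactly is #P-hard.

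The algorithm is simple. It simulates a small dataset, forms its empirical product distribution, and greedily moves the marginals into the region in random order. We prove that restarts of this local procedure approach the global optimum. Under the Gap Exponential Time Hypothesis (Gap-ETH), we also prove that the better of this procedure and vertex inspection has the optimal exponent, for small enough $\varepsilon$.

**Related work.** For one fixed product distribution, exact SHAP computation is tractable on deterministic and decomposable circuits and hard for many other models [2, 22]. Boetius et al. [5] bound the scores of neural networks for a given distribution. Zhu et al. [24] obtain interval-valued scores from uncertainty in the leaf values of trees, on which the score depends linearly.

For general range computation, Kreinovich [14] shows that accuracy of second order in the interval width is NP-hard, while slightly lower accuracy is asymptotically feasible. Ghosh and Lam [12] optimize black-box expectations over uncertain independent inputs by a first-order method. We know of no earlier approximation scheme for SHAP intervals of arbitrary models.

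Our algorithm descends from work on dense constraint satisfaction. Guessing a sample of an optimal solution is the exhaustive sampling method [3]. Completing the guess greedily in random order is due to Mathieu and Schudy [17]; see also [23]. Those results, and the recent framework of [4], concern polynomials of fixed degree. A SHAP score is a polynomial in the marginals whose degree can be $n$ and whose coefficients are not given.

The closest work with unbounded degree is that of Aaronson, Impagliazzo and Moshkovitz on $k$-player free games [1]; see also [6]. These games are a special case of the problem that we solve, and we improve the running times of [1]. The square in our exponent reflects the birthday phenomenon of [1, 16], although our reduction is different. Our analysis uses a PAC-Bayesian change of measure with an empirical variance bound, a combination known from learning theory [21].

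**Our contributions.** The algorithms below apply to models with outputs in $[0,1]$, features with finite domains, and regions of product distributions that constrain each marginal separately.

1. We approximate SHAP intervals and dominance margins within $\varepsilon$ in randomized time $2^{O(K^2/\varepsilon^2)}$, up to polynomial factors (Theorem 3).
2. Assuming randomized Gap-ETH and small enough $\varepsilon$, we prove a matching lower bound for deterministic and decomposable circuits, up to the point where vertex inspection takes over. For decision trees we match the dependence on $K$ (Theorem 4).
3. We compute $2^{O(1+K/\varepsilon^2)}$ distributions that approximate all attainable score vectors. The exponent of the running time is $O(K^2/\varepsilon^4)$ (Theorem 5).
4. We treat product distributions conditioned on domain knowledge, a direction proposed in [7], when the conditioning event is never rare (Corollary 6). We also obtain a faster algorithm for free games (Corollary 7).

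**Organization.** Section 2 fixes notation, and Section 3 defines the radius and the approximation problem. Section 4 states the results and explains the arguments. Section 5 discusses limitations and open problems. The Appendix contains the complete proofs.

## 2 Preliminaries

Let $X$ be a set of $n$ features, where feature $x$ has a finite domain $D_x$. The set of entities is $\mathrm{ent}(X)=\prod_x D_x$. A *model* is a map $M:\mathrm{ent}(X)\to[0,1]$, and a *classifier* is a model with values in $\{0,1\}$. Our algorithms only evaluate $M$, at unit cost.

The Shapley value of a game $v:2^X\to[0,1]$ is

$$\mathrm{Sh}_x(v)=\sum_{S\subseteq X\setminus\{x\}}\frac{|S|!\,(n-|S|-1)!}{n!}\,\bigl(v(S\cup\{x\})-v(S)\bigr).$$

Let $S_s$ contain each feature independently with probability $1-s$. Owen's formula [18] states that

$$\mathrm{Sh}_x(v)=\int_0^1\mathbb E\bigl[v(S_s\cup\{x\})-v(S_s\setminus\{x\})\bigr]\,ds.\tag{1}$$

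Fix $M$ and an entity $e$. For another entity $\omega$, put $v_\omega(S)=M(e_S,\omega_{X\setminus S})$.

**Definition 1 (SHAP score).** For a product distribution $Q=(Q_x)_{x\in X}$,

$$\mathit{Shap}_{M,e,x}(Q)=\mathbb E_{\omega\sim Q}\,\mathrm{Sh}_x(v_\omega).$$

By linearity, this is the Shapley value of the usual game $S\mapsto\mathbb E_{\omega\sim Q}M(e_S,\omega_{X\setminus S})$. For binary features it is the SHAP polynomial of [7].

We write $\mathrm{KL}$ for the Kullback–Leibler divergence, with natural logarithms. We use its additivity, data processing, Pinsker's inequality, and the fact that it lies between the squared Hellinger distance and the $\chi^2$ divergence [8, 11]. The Donsker–Varadhan inequality [10] says that, for distributions $A,P$ and a real function $W$,

$$\mathbb E_A W\le \mathrm{KL}(A\|P)+\ln\mathbb E_P e^{W}.\tag{2}$$

Taking $W=\ln(1/P(\mathcal E))\cdot\mathbf 1_{\mathcal E}$ for an event $\mathcal E$ gives

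$$A(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad P(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(A\|P)}.\tag{3}$$

The notation $O^*(\cdot)$ hides factors polynomial in the input length and $1/\varepsilon$, and always $0<\varepsilon\le1$. Randomized algorithms succeed with probability at least $2/3$, which repetition can increase.

*Gap-ETH* [9, 16] always means the randomized version. It asserts that, for some constants $c,\gamma>0$, no randomized $O(2^{cm})$-time algorithm distinguishes satisfiable 3-CNF formulas with $m$ variables and $O(m)$ clauses from those in which every assignment falsifies at least a $\gamma$ fraction of the clauses.

## 3 SHAP under Bounded Distributional Uncertainty

**Definition 2 (Region and radius).** An *uncertainty region* is a set $\mathcal R=\prod_x\mathcal R_x$ of product distributions. Each $\mathcal R_x$ is a finite list of distributions on $D_x$ or, for a binary feature, an interval $[a_x,b_x]$ of probabilities. The region comes with a *reference* product distribution $P$, which need not belong to it. Put

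$$\kappa_x=\max_{Q_x\in\mathcal R_x}\mathrm{KL}(Q_x\|P_x).$$

We say that $\mathcal R$ has *radius* $K$ if $\sum_x\kappa_x\le K$.

The score is affine in each marginal. Its extremes are therefore unchanged if an interval is replaced by its endpoints, or a polytope of distributions by the list of its vertices.

For a hyperrectangle, we use its centre $(\bar p_x)_x$ as the reference. The $\chi^2$ bound gives

$$\kappa_x\le\frac{(b_x-a_x)^2}{4\bar p_x(1-\bar p_x)},\tag{4}$$

and $\kappa_x=0$ if $a_x=b_x$. In particular, the cube $\mathcal I_\delta=[\frac12-\delta,\frac12+\delta]^n$ has radius $4n\delta^2$. Confidence regions have small radius wherever they are located.

**Proposition 1.** *Let $\hat p_x$ be the empirical frequencies of $n$ binary features in $N$ independent rows. Let $0<\alpha<1$ and $\ell=\ln(2n/\alpha)/N$. The hyperrectangle $\prod_x\{p:\mathrm{KL}(\hat p_x\|p)\le\ell\}$ contains the true marginals with probability at least $1-\alpha$, and it has radius $4n\ell$.*

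*Proof.* The first claim follows from the Chernoff bound and a union bound. For the second, let $d(a,b)^2=(\sqrt a-\sqrt b)^2+(\sqrt{1-a}-\sqrt{1-b})^2$. The Hellinger distance $d$ is a metric with $d^2\le\mathrm{KL}$, so $d(a_x,b_x)^2\le4\ell$. The right side of (4) equals

$$\frac{(b_x-a_x)^2}{4\bar p_x}+\frac{(b_x-a_x)^2}{4(1-\bar p_x)}.$$

This is at most $d(a_x,b_x)^2$, because $(\sqrt{a_x}+\sqrt{b_x})^2\le4\bar p_x$, and likewise for the complements. ∎

Our main problem is the following. All numerical inputs are rational.

> **Problem:** APPROX-SHAP-INTERVAL
>
> **Input:** A model $M$, an entity $e$, a feature $x$, a region $\mathcal R$ with its reference and radius $K$, and an accuracy $\varepsilon$.
>
> **Output:** The minimum and the maximum of $\mathit{Shap}_{M,e,x}$ over $\mathcal R$, each within additive error $\varepsilon$.

We also consider the *dominance margin* of $x$ over $y$, namely $\min_{Q\in\mathcal R}\bigl(\mathit{Shap}_{M,e,x}(Q)-\mathit{Shap}_{M,e,y}(Q)\bigr)$. Approximating these quantities settles each of the decision problems of [7] whenever the relevant extremes are more than $\varepsilon$ away from the threshold.

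## 4 Complexity Results

### 4.1 Optimizing an expectation over the region

Call $g:\mathrm{ent}(X)\to[0,1]$ *estimable* if, given $\omega$ and $\eta$, we can estimate $g(\omega)$ with mean absolute error at most $\eta$ in time polynomial in the input length and $1/\eta$. By sampling, the same is then true of $F(Q)=\mathbb E_Q\,g$.

**Theorem 2.** *Let $g$ be estimable and let $\mathcal R$ have radius $K$. A randomized algorithm finds $A\in\mathcal R$ with $F(A)\ge\max_{\mathcal R}F-\varepsilon$ in time $O^*(2^{O(K^2/\varepsilon^2)})$.*

The algorithm replaces intervals by their endpoints, repeats the following trial, and keeps the best output. The parameters are an even integer $t\ge2$ and a tolerance $\eta$.

> **Trial.** Set $U=X$. While $U\ne\emptyset$, perform a *round*:
>
> 1. For each $x\in U$, draw $t$ fresh independent values from $P_x$. Their empirical distribution $Y_x$ becomes the current marginal of $x$. Put $h=\lceil|U|/2\rceil$.
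> 2. Do the following $h$ times. Remove a uniformly random feature $x$ from $U$. Keeping all other current marginals fixed, replace $Y_x$ by an $A_x\in\mathcal R_x$ that maximizes $F$, up to an expected shortfall of $\eta$.
>
> Output $A=(A_x)_{x\in X}$.

Step 2 takes polynomial time: estimate the value of each candidate with mean absolute error $\eta/(2|\mathcal R_x|)$ and take the largest. The listed distributions and the reference are used only through sampling.

*Sketch of the proof.* Let $Q^*$ be optimal. In a *planted* trial, step 1 samples from $Q^*_x$ in place of $P_x$. The central estimate is that a planted trial satisfies

$$\mathbb E\,[F(Q^*)-F(A)]\le14\sqrt{K/t}+n\eta.\tag{5}$$

Each greedy choice does at least as well as the choice $Q^*_x$, up to the tolerance. The loss is thus bounded by a sum of about $n$ sampling errors, which are biased because the earlier choices depend on the samples.

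Two facts remove the dependence on $n$. First, those choices affect $g$ only through one entity drawn from $A$, and $\mathrm{KL}(A\|P)\le K$. So (2) pays for all the adaptivity at once. Second, the order is random, so Bessel's inequality bounds the total empirical variance in a round by a constant. Resampling after half of the features makes the losses of successive rounds decrease geometrically.

Hence $t=O(1+K/\varepsilon^2)$ suffices. The divergence of a planted trial from a real one is at most $2tK$. By (3), a real trial succeeds with probability at least $e^{-4tK}/4$. See Appendix A.1. ∎

### 4.2 Complexity of APPROX-SHAP-INTERVAL

**Theorem 3.** *For every model with outputs in $[0,1]$ and every region of radius $K$, APPROX-SHAP-INTERVAL can be solved in randomized time $O^*(2^{O(K^2/\varepsilon^2)})$. The algorithm also returns members of the region whose scores are within $\varepsilon$ of the two endpoints. The same holds for the dominance margin.*

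*Proof.* The value $\mathrm{Sh}_x(v_\omega)$ lies in $[-1,1]$ and can be estimated by sampling orders of the features. Apply Theorem 2 with accuracy $\varepsilon/8$ to $(1\pm\mathrm{Sh}_x(v_\omega))/2$, or to $(2-\mathrm{Sh}_x(v_\omega)+\mathrm{Sh}_y(v_\omega))/4$. Then estimate the score, or the difference of scores, within $\varepsilon/2$ at the returned distribution. ∎

For the region of Proposition 1 with fixed $\alpha$, the exponent is $O((n\log n/(\varepsilon N))^2)$.

One might expect a faster algorithm when the model is given explicitly and its individual scores are tractable. The next result rules this out in the worst case for deterministic and decomposable circuits, and rules out a better dependence on $K$ for decision trees.

**Theorem 4.** *Assume Gap-ETH. There is a constant $\varepsilon_0>0$ such that the following hold for randomized algorithms.*

*(a) Let $\delta(n)\le1/4$ and $\varepsilon(n)\le\varepsilon_0$ be polynomial-time computable and at least $n^{-O(1)}$. Put*

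$$\mu(n)=\min\{n,\ (n\delta^2/\varepsilon)^2\},$$

*and suppose that $\mu(n)=\omega(\log n)$ and $\mu(n+1)=O(\mu(n))$. Then APPROX-SHAP-INTERVAL with region $\mathcal I_{\delta(n)}$ and accuracy $\varepsilon(n)$ cannot be solved in time $O^*(2^{o(\mu(n))})$ for deterministic and decomposable circuits on $n$ features.*

*(b) For decision trees, cubes $\mathcal I_\delta$ of radius $K=4n\delta^2$, and accuracy $\varepsilon_0$, the problem cannot be solved in time $O^*(2^{o(K^2)})$.*

For these circuits, Theorem 3 and vertex inspection together give time $O^*(2^{O(\mu(n))})$, so (a) is tight. In (b), the input length includes the size of the tree, and our hard trees have size exponential in $n$.

*Sketch of the proof.* We reduce from approximating MAX-CUT on graphs with $m$ vertices and bounded degree. Each vertex receives two blocks of features, as in Example 1. The choice of marginals can bias the comparison between the two blocks by about $\sqrt{K/m}$, in either direction. Each edge then carries a signal of size $K/m$, whose sign tells whether it is cut.

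The classifier adds these signals over a random matching with about $m$ edges. The sum has mean of order $K$ and standard deviation at most of order $\sqrt m$. The size of the cut therefore moves the score by about $K/\sqrt m$, and accuracy $\varepsilon$ handles graphs with about $(K/\varepsilon)^2$ vertices. Appendix A.2 makes this precise and deals with the fact that the classifier's own source of randomness consists of uncertain features. ∎

For instance, take $\varepsilon=\varepsilon_0$ and let $\delta\approx1/(2\sqrt N)$ be one standard error for $N\ge4$ rows. We obtain the following bounds, up to polynomial factors.

| Number of rows | Time for every bounded model | Excluded for circuits under Gap-ETH |
|---|---|---|
| $N\le\sqrt n$ | $2^n$ | $2^{o(n)}$ |
| $N=n^a$ with $\frac12<a<1$ | $2^{O(n^{2-2a})}$ | $2^{o(n^{2-2a})}$ |
| $N\ge n/\sqrt{\log n}$ | polynomial | |

### 4.3 Related problems

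Separate intervals do not tell us which combinations of scores can occur together. For that we need the vector $\Phi(Q)=(\mathit{Shap}_{M,e,x}(Q))_{x\in X}$.

**Theorem 5.** *Let $M$ have outputs in $[0,1]$ and let $\mathcal R$ have radius $K$. In randomized time $O^*(2^{O(K^2/\varepsilon^4)})$, one can compute a list of $2^{O(1+K/\varepsilon^2)}$ members of $\mathcal R$ such that every $Q\in\mathcal R$ has a listed $Q'$ with $\|\Phi(Q)-\Phi(Q')\|_2\le\varepsilon$.*

The length of the list does not otherwise depend on $n$. Any set of comparisons between features that hold together somewhere in $\mathcal R$, with margins above $2\varepsilon$, also hold together at a listed distribution. This applies to top-$k$ sets and to full rankings.

Next, let domain knowledge be given by a set $C$ of admissible entities, with membership decidable in polynomial time. Conditioning $Q$ on $C$ makes the features dependent. The *constrained score* is the Shapley value of the game

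$$\phi^C_Q(S)=\mathbb E_{\omega\sim Q}\bigl[M(e_S,\omega_{X\setminus S})\ \big|\ (e_S,\omega_{X\setminus S})\in C\bigr].$$

In general this score is not multilinear in the marginals.

**Corollary 6.** *Let $M$ have outputs in $[0,1]$ and let $\mathcal R$ have radius $K$. Suppose that the event conditioned on above has probability at least a given $\alpha>0$, for all $S\subseteq X$ and $Q\in\mathcal R$. Put $r=\lceil\alpha^{-1}\ln(8/\varepsilon)\rceil$. The extremes of the constrained score can be approximated within $\varepsilon$ in randomized time $O^*(r^{O(1)}2^{O(r^2K^2/\varepsilon^2)})$.*

Finally, Theorem 2 has a consequence outside explainability. In a *$k$-player free game*, each player receives an independent uniform question and answers without seeing the other questions. A table with $T$ entries assigns a payoff in $[0,1]$ to every combination of questions and answers. The value of the game is the largest expected payoff. The two approximation algorithms of [1] take time $T^{O(k^2\varepsilon^{-2}\log T)}$ and $T^{\varepsilon^{-O(1)}\log T}$. We obtain the advantages of both.

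**Corollary 7.** *The value of a $k$-player free game can be approximated within $\varepsilon$ in deterministic time $O^*(T^{O(\varepsilon^{-2}\log T)})$, with constants independent of $k$.*

These three results are proved in Appendix A.3.

## 5 Conclusions

The cost of approximating a SHAP interval is controlled by the ratio between the information that is missing about the distribution and the required accuracy. The upper bound holds for every bounded model. Under Gap-ETH, its exponent is optimal even for a class of models whose individual scores are easy to compute.

**Limitations.** Our guarantees for SHAP are additive and probabilistic. The constants in the exponent are large, and we make no claim about practical performance. We do not know whether the dependence on $\varepsilon$ in Theorem 5 is optimal.

**Other regions.** We constrain each marginal separately. It would be interesting to obtain the same exponent when the features share one divergence budget. Domain constraints that can be arbitrarily rare also remain to be treated.

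## A Appendix

### A.1 Complete proofs from Section 4.1

We start with two exponential inequalities. Both use Hoeffding's device of averaging over arrangements of a sample [13].

**Lemma 8.** *Let $t\ge2$ be even and let $0<\lambda\le1/3$.*

*(i) Let $Y$ be the empirical distribution of $t$ independent draws from $Q$, and let $G$ take values in $[0,1]$. Then*

$$\mathbb E\exp\bigl(\lambda t(\mathbb E_YG-\mathbb E_QG)-8\lambda^2t\,\mathrm{Var}_YG\bigr)\le1.$$

*(ii) Let $Q$ be a product distribution. Let $Y$ be the product of independent empirical distributions, each formed from $t$ draws from one marginal of $Q$. If $G$ takes values in $[0,1]$, then*

$$\mathbb E\exp\bigl(\lambda t(\mathbb E_YG-\mathbb E_QG)-\lambda^2t/8\bigr)\le1.$$

*Proof.* (i) Let $G_1,\dots,G_t$ be the sampled values of $G$, and let $\sigma^2=\mathrm{Var}_QG$. Since $e^y\le1+y+y^2$ for $|y|\le1$,

$$\mathbb E\exp\bigl(2\lambda t(\mathbb E_YG-\mathbb E_QG)\bigr)\le e^{4\lambda^2t\sigma^2}.$$

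For a perfect matching $\pi$ of $\{1,\dots,t\}$, put $T_\pi=\sum_{\{i,j\}\in\pi}(G_i-G_j)^2$. The average of $T_\pi$ over all $\pi$ is

$$\frac1{t-1}\sum_{i<j}(G_i-G_j)^2=\frac{t^2}{t-1}\mathrm{Var}_YG\le2t\,\mathrm{Var}_YG.$$

Jensen's inequality, the independence of the pairs in a matching, and $e^{-y}\le1-y/2$ on $[0,1]$ give

$$\mathbb E\,e^{-16\lambda^2t\,\mathrm{Var}_YG}\le\bigl(\mathbb E\,e^{-8\lambda^2(G_1-G_2)^2}\bigr)^{t/2}\le(1-8\lambda^2\sigma^2)^{t/2}\le e^{-4\lambda^2t\sigma^2}.$$

Combining the two bounds by Cauchy–Schwarz proves (i).

(ii) Put the samples in a table with $t$ rows and one column per feature. Permute the columns' entries uniformly and independently, and take the mean of $G$ over the rows. Averaging this mean over the permutations gives $\mathbb E_YG$. For fixed permutations, the rows are independent draws from $Q$. Now apply Jensen's inequality and Hoeffding's lemma, $\mathbb E_Q\,e^{\lambda(G-\mathbb E_QG)}\le e^{\lambda^2/8}$. ∎

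Fix a maximizer $Q^*\in\mathcal R$ of $F$ and consider one round of the planted trial. Condition on everything that precedes it. Let $U$ be the set of unprocessed features at its start, let $h=\lceil|U|/2\rceil$, and put $K_U=\sum_{x\in U}\kappa_x$.

The marginals outside $U$ are already fixed. We average $g$ over them and regard $g$ and $F$ as depending on $U$ only. Let $x_1,\dots,x_h$ be the features processed in this round, in order, and let $H$ be the set of these features.

**Lemma 9.** *In a round of the planted trial,*

$$\mathbb E\bigl[F(Q^*_U)-F(A_H,Q^*_{U\setminus H})\bigr]\le4\sqrt{K_U/t}+h\eta.$$

*Proof.* Let $z$ be an assignment of values to $H$. For $a\in D_{x_k}$, let $G_{k,z}(a)$ be the expectation of $g$ when

- $x_1,\dots,x_{k-1}$ take their values from $z$,
- $x_k$ takes the value $a$, and
- each other $x\in U$ is drawn independently from $Y_x$.

Let $G_z$ be the function of the features in $U\setminus H$ obtained from $g$ by fixing $H$ to $z$. Define

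$$\Gamma_k(z)=\mathbb E_{Y_{x_k}}G_{k,z}-\mathbb E_{Q^*_{x_k}}G_{k,z}\quad(1\le k\le h),$$

$$\Gamma_{h+1}(z)=\mathbb E_{Y_{U\setminus H}}G_z-\mathbb E_{Q^*_{U\setminus H}}G_z,$$

$$\Gamma(z)=\sum_{k=1}^{h+1}\Gamma_k(z),\qquad V(z)=\sum_{k=1}^h\mathrm{Var}_{Y_{x_k}}G_{k,z}.$$

Below, $\mathbb E$ without a subscript refers to the randomness of the round.

*Step 1: the expected loss is at most $h\eta+\mathbb E\,\mathbb E_{z\sim A_H}\Gamma(z)$.*

Let $F_k$ be the value of $F$ at the current marginals after $k$ replacements. Then $F_{k-1}=\mathbb E_{z\sim A_H}\mathbb E_{Y_{x_k}}G_{k,z}$. At step $k$, the candidate $Q^*_{x_k}$ has value $\mathbb E_{z\sim A_H}\mathbb E_{Q^*_{x_k}}G_{k,z}$. The greedy rule therefore gives

$$\mathbb E[F_{k-1}-F_k]\le\eta+\mathbb E\,\mathbb E_{z\sim A_H}\Gamma_k(z).$$

Also, $F_h-F(A_H,Q^*_{U\setminus H})=\mathbb E_{z\sim A_H}\Gamma_{h+1}(z)$. Finally, $\mathbb E F_0=F(Q^*_U)$, because the $Y_x$ are independent with means $Q^*_x$ and $F$ is affine in each marginal. Adding these relations proves the claim.

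*Step 2: $\mathbb E\,\mathbb E_{z\sim A_H}V(z)\le1/4$.*

Condition on all the $Y_x$ and on the first $k-1$ steps. The $k$-th term of $V(z)$ uses only the values of $z$ on $x_1,\dots,x_{k-1}$. Their law is now determined, and we fix these values too.

Then $g$ is a $[0,1]$-valued function of the remaining features, which we draw independently from their distributions $Y_x$. Its centred conditional expectations given single features are projections onto mutually orthogonal subspaces. By Bessel's inequality, their variances sum to at most $\mathrm{Var}\,g\le1/4$.

The $k$-th term of $V(z)$ is the variance belonging to $x_k$. This feature is uniform among $|U|-k+1\ge h$ candidates. So the term has conditional expectation at most $1/(4h)$, and summing over $k$ proves the claim.

*Step 3: change of measure.*

For $0<\lambda\le1/3$, put

$$W(z)=\lambda t\,\Gamma(z)-8\lambda^2t\,V(z)-\lambda^2t/8.$$

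Fix the sequence $x_1,\dots,x_h$, which is independent of the samples, and fix $z$. The function $G_{k,z}$ does not depend on $Y_{x_1},\dots,Y_{x_k}$, and $\Gamma_{h+1}(z)$ depends only on $Y_{U\setminus H}$. We can thus integrate $e^{W(z)}$ over $Y_{x_1},Y_{x_2},\dots,Y_{x_h}$ in this order, removing one factor at a time by Lemma 8(i). Lemma 8(ii) removes the last factor. Hence $e^{W(z)}$ has expectation at most $1$ over the samples.

In every outcome, $\mathrm{KL}(A_H\|P_H)\le K_U$. By (2) and Jensen's inequality,

$$\mathbb E\,\mathbb E_{z\sim A_H}W(z)\le K_U+\ln\mathbb E\,\mathbb E_{z\sim P_H}e^{W(z)}\le K_U.$$

Together with Steps 1 and 2, this bounds the expected loss by

$$h\eta+\frac{K_U}{\lambda t}+3\lambda.$$

The same bound holds for $\lambda>1/3$, since the loss is at most $1$. Its infimum over $\lambda>0$ is $h\eta+2\sqrt{3K_U/t}$, which proves the lemma. ∎

**Proof of Theorem 2.** Let $U_j$ be the unprocessed set at the start of round $j=0,1,\dots$. It is a uniformly random set of $\lfloor n/2^j\rfloor$ features, so $\mathbb E K_{U_j}\le2^{-j}K$. The losses in Lemma 9 telescope to $F(Q^*)-F(A)$. By Jensen's inequality, their expected sum is at most

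$$4\sqrt{K/t}\,\sum_{j\ge0}2^{-j/2}+n\eta\le14\sqrt{K/t}+n\eta.$$

This proves (5).

Take $\eta=\varepsilon/(8n)$, and let $t$ be the least positive even integer with $t\ge112^2K/\varepsilon^2$. The loss is nonnegative and has mean at most $\varepsilon/4$. By Markov's inequality, a planted trial has loss at most $\varepsilon/2$ with probability at least $1/2$.

The real and planted trials apply the same function to the order, the samples and the auxiliary random bits. Only the law of the samples differs. Given the order, the sets $U_j$ are fixed and all samples are independent. So the divergence of the planted trial from the real one is at most

$$t\sum_j\mathbb E K_{U_j}\le2tK.$$

By (3), a real trial has loss at most $\varepsilon/2$ with probability at least $e^{-4tK}/4$.

Run $\lceil12e^{4tK}\rceil$ trials. With probability at least $1-e^{-3}$, one of them has such a loss. Using medians of independent estimates, evaluate all outputs within $\varepsilon/4$, with total failure probability at most $1/10$. The output with the largest estimate then has loss at most $\varepsilon$. Finally,

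$$tK\le2K+112^2K^2/\varepsilon^2=O(1+K^2/\varepsilon^2),$$

which gives the running time. ∎

### A.2 Complete proofs from Section 4.2

For a graph $G$ with $m$ vertices and edge set $E$, let

$$\mathrm{val}(G)=\max_{\sigma\in[-1,1]^m}\Bigl(-\sum_{uv\in E}\sigma_u\sigma_v\Bigr)=2\,\mathrm{maxcut}(G)-|E|\ \ge0.$$

The maximum is attained at a sign vector. The standard reductions from sparse MAX-3SAT to bounded-degree MAX-CUT have linear size and preserve constant gaps [19]. Gap-ETH thus gives constants $\Delta\ge1$ and $0<c,\gamma<1$ such that:

> (∗) No randomized $O(2^{cm})$-time algorithm approximates $\mathrm{val}(G)$ within $\gamma m$ on graphs of maximum degree $\Delta$.

We first show that a sine adds up weak signals almost linearly.

**Lemma 10.** *Let $\Sigma$ be a sum of at most $L$ independent variables $Z_j\in\{-1,0,1\}$ with $|\mathbb E Z_j|\le\zeta\le1/\sqrt L$. Let $0<\tau\le1/2$ and $\theta=\tau/\sqrt L$. Then*

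$$|\mathbb E\sin(\theta\Sigma)-\theta\,\mathbb E\Sigma|\le2\tau^2\theta L\zeta.$$

*Proof.* Keep each $\Pr[Z_j\neq0]$ fixed, and move the means linearly from $0$ to their actual values. Initially $\Sigma$ is symmetric, so $\mathbb E\sin(\theta\Sigma)=0$. With $\Sigma'=\Sigma-Z_j$, the partial derivative with respect to $\mathbb E Z_j$ is

$$\tfrac12\mathbb E\bigl[\sin(\theta\Sigma'+\theta)-\sin(\theta\Sigma'-\theta)\bigr]=\sin\theta\cdot\mathbb E\cos(\theta\Sigma').$$

Along the path, $\mathbb E\Sigma'^2\le L+L^2\zeta^2\le2L$. Thus $\mathbb E\cos(\theta\Sigma')\ge1-\tau^2$, and the derivative lies in $[\theta(1-2\tau^2),\theta]$. Integrating along the path gives the claim. ∎

Fix a rational $0<\tau\le1/2$ with $8\tau^2\Delta\le\gamma/4$, and put $c_1=\tau\gamma/(1024\Delta)$.

**Proposition 11.** *Let $G$ have $m$ vertices and maximum degree $\Delta$. Let $B\ge1$ and $1\le L\le m$ be integers, and let $\delta>0$ be a rational with*

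$$\rho:=B\delta^2\sqrt L\le1/16.$$

*One can construct a classifier $M$ on $2Bm+O(\log^2(m/\delta))$ binary features, an entity $e$ and a feature $x_0$ with the following properties.*

1. *Any approximation of $\max_{\mathcal I_\delta}\mathit{Shap}_{M,e,x_0}$ within $c_1\rho$ yields an approximation of $\mathrm{val}(G)$ within $\gamma m$.*
2. *$M$ has a deterministic and decomposable circuit. Building it, and the computation in item 1, take time polynomial in $m$, $B$, $1/\delta$ and the encoding length of $\delta$.*
3. *$M$ has a decision tree of depth $4BL+O(\log^2(m/\delta))$, which can be built with polynomial work per node.*

*Proof.* Put $\theta=\tau/\sqrt L$ and $\nu=c_1\rho$. Note that $\delta\le1/4$ and $\nu\ge c_1\delta^2$.

*The classifier.* Colour the edges greedily with $2\Delta$ colours so that each colour class is a matching. Split each class into at most $\lceil m/(2L)\rceil\le m/L$ pieces of size at most $L$. After adding empty pieces, we have a partition of $E$ into matchings $E_1,\dots,E_R$, where $R\le4\Delta m/L$ is a power of two.

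Let $d,\ell=\Theta(\log(m/\delta))$, with sufficiently large constants. Besides $x_0$, the features are:

- two blocks of $B$ features for each vertex;
- one *gate* block of $\ell$ features;
- $\log_2R+d$ *coin* blocks of $\ell$ features each.

For a vertex $u$, subtract the number of ones in its second block from the number in its first. Let $W_u\in\{-1,0,1\}$ be the sign of the result, and put $\Sigma_j=-\sum_{uv\in E_j}W_uW_v$.

Define $\psi\in\{-1,0,1\}$ as follows. The gate is *open* if at least $\ell/8$ of its features are $1$. If it is closed, set $\psi=0$. Otherwise, read the parities of the coin blocks as an index $1\le j\le R$ and an integer $0\le i<2^d$. Compute an integer $a\in[-2^d,2^d]$ within $1$ of $2^d\sin(\theta\Sigma_j)$. Set $\psi=\mathrm{sign}(a)$ if $i<|a|$, and $\psi=0$ otherwise.

The classifier accepts exactly when $(x_0,\psi)$ is $(1,1)$ or $(0,-1)$. The entity $e$ is $1$ on $x_0$ and $0$ elsewhere.

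To evaluate $M$, read $x_0$, the gate and the coins. Then go through the edges of $E_j$ and read the four blocks of each edge. No feature is read twice, because $E_j$ is a matching. It suffices to store $x_0,i,j$ and a constant number of counters. This is a read-once branching program of polynomial size.

Replacing each test of a feature $y$ by $(y\wedge\cdot)\vee(\neg y\wedge\cdot)$ gives the circuit in item 2. Unfolding the program gives the tree in item 3.

*The score.* Changing $x_0$ from $0$ to $1$ changes $M$ by $\psi$. In (1), every other feature $y$ equals $1$ independently with probability $sp_y$. Therefore

$$\mathit{Shap}_{M,e,x_0}(p)=(1-p_{x_0})\int_0^1\mathbb E_{sp}[\psi]\,ds.$$

This expression is unchanged if unused features are added.

Let $q_p(s)$ be the probability that the gate is open under the marginals $sp$, and let $\Psi_p(s)=\frac1R\sum_j\mathbb E_{sp}\sin(\theta\Sigma_j)$. We claim that, for all $p\in\mathcal I_\delta$ and $s\in[0,1]$,

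$$|\mathbb E_{sp}[\psi]-q_p(s)\Psi_p(s)|\le\nu.\tag{6}$$

If $s\le1/12$, each gate feature is $1$ with probability at most $1/16$. Hoeffding's inequality then bounds the left side by $2e^{-\ell/128}$.

If $s>1/12$, all marginals lie in $[1/48,3/4]$. Each parity is then within total variation distance $\frac12(23/24)^\ell$ of a fair bit. The left side is at most $(\log_2R+d)(23/24)^\ell+2^{-d}$. Our choice of $d$ and $\ell$ makes both bounds at most $\nu$.

*The bias of a vertex.* Let $\beta(s)$ be the value of $\mathbb E_{sp}W_u$ when $p$ is $\frac12+\delta$ on the first block of $u$ and $\frac12-\delta$ on the second. The opposite setting gives $-\beta(s)$. By monotonicity, $|\mathbb E_{sp}W_u|\le\beta(s)$ throughout the region. We claim that

$$\tfrac12s\delta\sqrt B\le\beta(s)\le4\delta\sqrt B.\tag{7}$$

This is clear for $s=0$, so let $s>0$. If all $2B$ marginals were $s/2$, the mean of $W_u$ would be $0$. The divergence from that distribution is at most $8B\delta^2$, by the $\chi^2$ bound on each coordinate. Pinsker's inequality gives the upper bound.

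For the lower bound, pair up the features of the two blocks. Then $W_u=\mathrm{sign}(\Sigma)$, where $\Sigma$ is a sum of $B$ independent copies of a variable $Z\in\{-1,0,1\}$ with mean $2s\delta$. Negating a sequence with sum $k>0$ multiplies its probability by $(\Pr[Z=-1]/\Pr[Z=1])^k\le1$. Hence $\Pr[\Sigma=k]\ge\Pr[\Sigma=-k]$, and so

$$\beta(s)\ge\mathbb E\sin\bigl(\Sigma/(2\sqrt B)\bigr).$$

Lemma 10, with $(L,\tau,\zeta)$ replaced by $(B,\frac12,2s\delta)$, completes the proof of (7).

*Recovering the cut.* Within a matching, the variables $-W_uW_v$ are independent. Their means have absolute value at most $\beta(s)^2$, and $\beta(s)^2\sqrt L\le16\rho\le1$. Apply Lemma 10 to each matching and use $2\tau^2LR\le\gamma m/4$. This gives

$$\Bigl|\Psi_p(s)+\frac\theta R\sum_{uv\in E}\mathbb E_{sp}W_u\,\mathbb E_{sp}W_v\Bigr|\le\frac{\theta\beta(s)^2}R\cdot\frac{\gamma m}4.$$

Consequently, for every $p$ and $s$,

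$$\Psi_p(s)\le\frac{\theta\beta(s)^2}R\bigl(\mathrm{val}(G)+\gamma m/4\bigr).$$

The right side is nonnegative. If the vertex blocks are set according to a maximum cut, then, simultaneously for all $s$,

$$\Psi_p(s)\ge\frac{\theta\beta(s)^2}R\bigl(\mathrm{val}(G)-\gamma m/4\bigr).$$

Let $q(s)$ be the value of $q_p(s)$ when all gate marginals are $\frac12+\delta$. This is its largest value. Likewise, $1-p_{x_0}$ is at most $\frac12+\delta$. Both maxima can be attained together with any setting of the vertex blocks. Put

$$\Lambda=\bigl(\tfrac12+\delta\bigr)\frac\theta R\int_0^1q(s)\beta(s)^2\,ds.$$

By (6) and the two bounds on $\Psi_p$,

$$\Bigl|\max_{\mathcal I_\delta}\mathit{Shap}_{M,e,x_0}-\Lambda\,\mathrm{val}(G)\Bigr|\le\Lambda\gamma m/4+\nu.$$

For $s\ge1/2$, Hoeffding's inequality gives $q(s)\ge1-e^{-\ell/32}\ge1/2$. By (7), the integral in $\Lambda$ is at least $B\delta^2/32$. Thus

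$$\Lambda\ge\frac{\tau\rho}{256\Delta m}=\frac{4\nu}{\gamma m}.$$

Dividing a $\nu$-approximation of the maximum by $\Lambda$ therefore gives $\mathrm{val}(G)$ within $3\gamma m/4$. The functions $q$ and $\beta$ are explicit polynomials of degrees at most $\ell$ and $2B$. So $\Lambda$ can be computed to the remaining precision in polynomial time. ∎

**Proof of Theorem 4.** Put $\varepsilon_0=c_1/64$.

(a) Given a graph with $m$ vertices, where $m$ is large, take the least $n$ with $c_1^2\mu(n)/64\ge m$. The assumptions on $\mu$ give $\mu(n)=O(m)$ and $\log n=o(m)$. Put $T=\varepsilon/(c_1\delta^2)$. By the choice of $n$, we have $m\le n/4$ and $\sqrt m\le n/(8T)$.

If $T\le\sqrt m$, choose $B=1$ and $L=\lceil T^2\rceil$. Otherwise, choose $L=m$ and $B=\lceil T/\sqrt m\rceil$. In both cases $1\le L\le m$ and $T\le B\sqrt L\le\max\{1,2T\}$. It follows that

$$\varepsilon\le c_1\rho,\qquad\rho\le\max\{\delta^2,2\varepsilon/c_1\}\le\tfrac1{16},\qquad2Bm\le\max\{2m,4T\sqrt m\}\le\tfrac n2.$$

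Proposition 11 now gives a circuit on at most $n/2+O(\log^2n)\le n$ features. We pad it to exactly $n$ features. The reduction takes time $n^{O(1)}=2^{o(m)}$. An algorithm with running time $O^*(2^{o(\mu(n))})$ would approximate $\mathrm{val}(G)$ within $\gamma m$ in time $2^{o(m)}$, contradicting (∗).

(b) Suppose that an algorithm runs in time $2^{o(K^2)}$ times the $a$-th power of the input length, where $a\ge1$. Fix a rational $0<\xi<c/(8a)$. Take $B=1$ and $L=\lceil\xi m\rceil$, and let $\delta$ be a power of $1/2$ with $1/64<\delta^2\sqrt L\le1/16$. Then $\varepsilon_0\le c_1\rho$.

Proposition 11 gives a decision tree of size at most $2^{4\xi m+o(m)}$ on $n=\Theta(m)$ features. Moreover, $K^2=16n^2\delta^4=\Theta(m/\xi)$. The supposed algorithm would approximate $\mathrm{val}(G)$ within $\gamma m$ in time $2^{4a\xi m+o(m)}=O(2^{cm})$, again contradicting (∗). ∎

### A.3 Complete proofs from Section 4.3

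The first two proofs use the following observation. Suppose that $\mathcal R$ is given by finite lists. Give feature $x$ the domain $D_x^r$, the list $\{Q_x^{\otimes r}:Q_x\in\mathcal R_x\}$ and the reference $P_x^{\otimes r}$. These distributions can be sampled efficiently, and the new region has radius $rK$. Thus Theorem 2, with $rK$ in place of $K$, optimizes the expectation of any estimable function of $r$ independent entities drawn from the same $Q$.

**Proof of Theorem 5.** We first bound the norm of a Shapley vector. For a game $v$ with values in $[0,1]$, let $d_x(s)$ be the integrand in (1). The covariance of $v(S_s)$ and $\mathbf 1[x\in S_s]$ is $s(1-s)d_x(s)$. These indicators are independent, so Bessel's inequality gives $s(1-s)\sum_xd_x(s)^2\le1/4$. Hence

$$\|\mathrm{Sh}(v)\|_2\le\int_0^1\frac{ds}{2\sqrt{s(1-s)}}=\frac\pi2.$$

Write $\Phi(\omega)=\mathrm{Sh}(v_\omega)$, so that $\Phi(Q)=\mathbb E_{\omega\sim Q}\Phi(\omega)$.

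Replace each interval by a grid with spacing at most $\varepsilon/(16n)$. Rounding $Q$ to the grid moves it by at most $\varepsilon/16$ in total variation. It therefore moves $\Phi(Q)$ by at most $\pi\varepsilon/16<\varepsilon/4$. Let $\mathcal R'$ be the resulting finite region.

We generate candidate vectors by Maurey's empirical method [20]. Put $r=\lceil320/\varepsilon^2\rceil$. A *target* is a vector $z=\frac1r\sum_{j=1}^r\Phi(\omega^j)$, where the $\omega^j$ are independent draws from $P$. We represent it by these entities.

If the entities were instead drawn from $Q\in\mathcal R'$, we would have

$$\mathbb E\|z-\Phi(Q)\|_2^2\le\frac{\pi^2}{4r}\le\frac{\varepsilon^2}{128}.$$

Then $z$ would be within $\varepsilon/8$ of $\Phi(Q)$ with probability at least $1/2$. By (3), an actual target has this property with probability at least $p_0=e^{-2rK}/4$.

Let $\mathcal N$ be a maximal subset of $\Phi(\mathcal R')$ whose pairwise distances exceed $\varepsilon/4$. The closed balls of radius $\varepsilon/8$ around its points are disjoint, so $|\mathcal N|\le1/p_0$. Draw

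$$\lceil p_0^{-1}\ln(10/p_0)\rceil=2^{O(1+K/\varepsilon^2)}$$

independent targets. With probability at least $9/10$, each of these balls contains one of them.

For a target $z$, we have

$$\|\Phi(Q)-z\|_2^2=\mathbb E_{\omega,\omega'\sim Q}\langle\Phi(\omega)-z,\ \Phi(\omega')-z\rangle,$$

where $\omega$ and $\omega'$ are independent. The inner product lies in $[-\pi^2,\pi^2]$, and it is estimable after rescaling. By the observation above, applied with two entities, we can find $Q_z\in\mathcal R'$ that minimizes this squared distance within $\varepsilon^2/16$. This takes time $O^*(2^{O(K^2/\varepsilon^4)})$.

Do this for every target, with enough repetitions to make the total failure probability at most $1/10$, and output all the $Q_z$. Since $K/\varepsilon^2\le1+K^2/\varepsilon^4$, the total time is as stated.

If $z$ lies in one of the balls, then $\|\Phi(Q_z)-z\|_2^2\le\varepsilon^2/64+\varepsilon^2/16\le(3\varepsilon/8)^2$. Starting from any $Q\in\mathcal R$, pass to its grid point, then to a nearest point of $\mathcal N$, then to a target $z$ in that point's ball, and finally to $\Phi(Q_z)$. The total distance is at most

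$$\varepsilon/4+\varepsilon/4+\varepsilon/8+3\varepsilon/8=\varepsilon.\qquad∎$$

**Proof of Corollary 6.** Given entities $\omega^1,\dots,\omega^r$, define a game $v$. For each $S$, take the first $j$ with $(e_S,\omega^j_{X\setminus S})\in C$, and let $v(S)$ be the value of $M$ on that entity. If there is no such $j$, let $v(S)=0$.

When the entities are independent draws from $Q\in\mathcal R$, we have

$$|\mathbb E\,v(S)-\phi^C_Q(S)|\le(1-\alpha)^r\le\varepsilon/8.$$

So $\mathbb E\,\mathrm{Sh}_x(v)$ is within $\varepsilon/4$ of the constrained score, uniformly in $Q$. Replacing intervals by grids of spacing at most $\varepsilon/(8rn)$ changes its extremes by at most $\varepsilon/4$.

The functions $(1\pm\mathrm{Sh}_x(v))/2$ of the $r$ entities are estimable. By the observation above, we can approximate the extremes of $\mathbb E\,\mathrm{Sh}_x(v)$ on the finite region within $\varepsilon/2$ in the stated time. ∎

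**Proof of Corollary 7.** First average out the players who have only one possible answer. Then $k\le\log_2T$.

Make each player $x$ a feature, whose domain $D_x$ consists of that player's question–answer pairs. Let $P_x$ be uniform. Let $\mathcal R_x$ contain, for each strategy $f$, the law of $(y,f(y))$ for a uniform question $y$. Then $\kappa_x$ is the logarithm of the number of answers, so the region has radius $K=\ln T$. If $g$ is the payoff, $\max_{\mathcal R}F$ is the value of the game.

The lists need not be written down. Step 2 of a trial can be performed exactly in polynomial time, by choosing the best answer to each question. A trial is therefore a deterministic function of the order and the samples.

Take $t=O(\varepsilon^{-2}\log T)$ as in the proof of Theorem 2. A planted trial has loss at most $\varepsilon/2$ with probability at least $1/2$. Each feature is sampled in at most two rounds on average, so the expected number of bits needed to write all the samples is at most

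$$2t\sum_x\lceil\log_2|D_x|\rceil\le4t\log_2T.$$

By Markov's inequality, this number exceeds $12t\log_2T$ with probability at most $1/3$. Hence some order and some sample string of at most $12t\log_2T$ bits give loss at most $\varepsilon/2$.

Enumerate all orders and all such strings, evaluate each output exactly, and keep the best. The number of trials is $O(k!\,T^{12t})=T^{O(\varepsilon^{-2}\log T)}$. ∎
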